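# The Cost of Sharing Parametric Gomory Cuts in Two-Stage Stochastic Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the decomposition algorithm of Gade, Küçükyavuz and Sen for stochastic programs with $n_1$ binary first-stage variables and pure integer recourse. This algorithm lifts every Gomory cut and reuses it at all first-stage solutions. Let $\Delta>0$ be the largest second-stage integrality gap. If the second-stage linear programs have unique optimal solutions, the algorithm stops within $2^{n_1+1}\lceil\Delta\rceil$ iterations. We show that this bound is attained, up to an absolute constant, by instances in which every second-stage problem, taken alone, is solved by its first Gomory cut. The lower bound holds for every order of the first-stage solutions, for fractional and mixed integer cuts, and for single cuts and rounds of cuts.

Variants of the construction give three further results. The fixed recourse implementation, with one source scenario per iteration, loses an additional factor proportional to the number of scenarios. Any fixed limit on the rounds of cuts per iteration can turn two iterations into exponentially many. Finally, if no explicit bounds are imposed on the second-stage variables, reusing one cut can prevent termination.

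**Keywords:** Two-stage stochastic integer programs, parametric Gomory cuts, Benders' decomposition, iteration complexity, lower bounds

## 1 Introduction

Gomory cuts [10, 11] are read from a simplex tableau, so the cut available at any moment depends on the cuts added before it. Benders' decomposition [2] and the L-shaped method [19] solve many related subproblems and carry information from one to the next. Gade, Küçükyavuz and Sen [9] joined these tools by giving each second-stage Gomory cut a right-hand side that is affine in the first-stage decision. A cut generated at one decision then remains valid at all others, and no subproblem has to be finished in a single iteration. They prove convergence without a rate, and they observe that the iteration count changes little with the number of scenarios. In this paper we determine which guarantees of this kind are possible.

The problem is

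$$\min\Big\{c^\top x+\sum_{\omega\in\Omega}p_\omega f(x,\omega):\ x\in X\Big\},\qquad X\subseteq\{0,1\}^{n_1},$$

where

$$f(x,\omega)=\min\{y_0:\ y_0=g(\omega)^\top y,\ \ W(\omega)y=r(\omega)-T(\omega)x,\ \ y\in\mathbb Z_+^{n_2}\}.$$

We keep assumptions (A1)–(A5) of [9]. That is, $\Omega$ is finite, the second-stage data are integral, $X\ne\emptyset$, and every second-stage problem is feasible with a finite optimum. We write $\Delta$ for the largest difference, over $X\times\Omega$, between $f(x,\omega)$ and the value of its linear programming (LP) relaxation.

We call Algorithm 1 of [9] the *GKS algorithm*. An iteration solves the current scenario LPs at a first-stage solution $\bar x$, adds a parametric Gomory cut to each LP whose solution is fractional, and re-solves it. The dual solutions give an optimality cut for the master problem, whose optimal solution is the next $\bar x$. The algorithm stops when the master value reaches the cost of the best integer solution found.

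Three questions arise.

1. Reusing cuts only tightens the relaxations. Is the number of iterations therefore controlled by the number of cuts that Gomory's algorithm needs on the individual second-stage problems?
2. Can the number of iterations be bounded independently of the number of scenarios?
3. How much can be lost by leaving subproblems unfinished?

The answer to the first question is negative. When the LP optima are unique, the worst-case number of iterations is $\Theta(2^{n_1}\Delta)$ for large $\Delta$. This worst case already occurs when one cut solves each second-stage problem (Proposition 1 and Theorem 1).

Under the same uniqueness assumption, the second question has a positive answer for the basic algorithm. It has a negative answer for the fixed recourse implementation, whose worst case is $\Theta(2^{n_1}|\Omega|\Delta)$ (Theorem 2).

For the third question, we give for every $\ell$ instances on which $\ell+1$ rounds of cuts per iteration lead to at most two iterations, while at most $\ell$ rounds lead to at least $2^{n_1-1}$ (Theorem 3).

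Section 2 reviews related work. Section 3 fixes conventions and proves the upper bound. Section 4 contains the construction, and Section 5 proves the main lower bound. Section 6 treats other implementations. Section 7 shows that (A1)–(A5) do not ensure termination unless bounds on the variables are imposed.

## 2 Literature

Laporte and Louveaux [14] and Carøe and Tind [5] solve integer subproblems to optimality, the latter by Gomory cuts. Sen and Higle [17] instead tighten the subproblems gradually, with disjunctive cuts that are shared among first-stage solutions and scenarios. Gade et al. [9] follow this plan with Gomory cuts, and Zhang and Küçükyavuz [20] extend it to general integer first-stage variables. We know of no earlier matching iteration bounds for parametric Gomory cuts, and of no earlier proof that sharing them can be harmful.

More is known for a single integer program. Nourie and Venta [16] bound the number of cuts in Gomory's algorithm from above. No bound in terms of the dimension alone is possible, by Jeroslow and Kortanek [13] and Chvátal [6]. Conforti et al. [7] give an exponential example for a related lexicographic method, and Basu et al. [1] give a nonconvergent sequence of split cuts in the plane. Lee [15] constructs programs in three variables on which every fixed lexicographic order of the coordinates needs exponentially many cuts, while an adaptive order needs at most two. His examples exploit multiple LP optima. In our Theorems 1–3, every cut comes from a unique and nondegenerate optimum, so no pivoting or perturbation rule can help.

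The closest result in spirit is due to Shah, Dey and Molinaro [18], who show that one additional cut can enlarge a strong branching tree exponentially. We establish such an effect for pure cutting plane methods, with a harmful cut that the algorithm is forced to generate itself. Cornuéjols and Patil [8] describe a different irregularity of Gomory fractional cuts: their closure does not commute with passing to a face.

Our construction uses two known ideas. One is the slow convergence of integer bound propagation on cyclic systems (see Bordeaux et al. [3]). The other is the parity argument behind the $\{0,\frac12\}$-cuts of Caprara and Fischetti [4].

## 3 Parametric Gomory Cuts and an Upper Bound

We write second-stage problems in inequality form. A *row* is an affine function of $(x,y)$ with integer coefficients that is required to be nonnegative. Nonnegativity constraints count as rows. The equality form is recovered by treating the value of each other row as an integer slack variable. When we count variables, we omit $y_0$ and the slacks.

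Fix a binary $\bar x$. Put $x'_k=x_k$ if $\bar x_k=0$, and $x'_k=1-x_k$ otherwise. Given an optimal basis at $\bar x$, let $s_1,s_2,\dots$ list the nonbasic variables together with all $x'_k$. At a nondegenerate vertex, the nonbasic variables are exactly the tight rows. Each basic variable has a representation $v=\bar v+\sum_j\lambda_js_j$, valid for all $(x,y)$. Let $\{\cdot\}$ denote the fractional part. If $\bar v\notin\mathbb Z$, the parametric fractional cut [9, (16)] is

$$\sum_j\alpha_js_j\ge\beta,\qquad \alpha_j=\{\lambda_j\},\quad\beta=\{-\bar v\}.\tag{1}$$

The parametric Gomory mixed integer (GMI) cut [9, (26)] replaces $\alpha_j$ by

$$\min\{\alpha_j,\ \beta(1-\alpha_j)/(1-\beta)\}.\tag{2}$$

We scale a GMI cut to coprime integer coefficients in $(x,y)$, so that its slack is integral. Duplicate rows are stored once.

**Definition 1.** A *round* at a fractional LP optimum adds a set of fractional or GMI cuts from the optimal tableau, after which the LP is re-solved. The set must contain a cut from the first fractional variable in the order $y_0,y_1,\dots$, and is otherwise arbitrary.

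The basic, multicut, round-of-cuts and GMI implementations in [9] apply one round per iteration to each fractional scenario. From now on, "GKS algorithm" covers all four. In the *fixed recourse implementation* [9, Section 4.2], an iteration chooses one fractional scenario and derives one fractional cut from its first fractional variable. The same multipliers then give a cut in every scenario.

Let $\Lambda$ be the set of integer combinations of $1,s_1,s_2,\dots$, and write $v\equiv v'$ if $v-v'\in\Lambda$. The cuts (1) and (2) depend only on the class of $v$ modulo $\Lambda$.

**Lemma 1.** *Let $\sigma$ be an affine function with coprime integer coefficients such that $2\sigma+1=\sum_{j\in J}s_j$ for some index set $J$. If every variable lies in $\Lambda+\mathbb Z\sigma$, then a round adds the row $\sigma$ and nothing else.*

*Proof.* Since $2\sigma\in\Lambda$, every fractional variable is congruent to $\sigma$. Thus $\beta=\frac12$, $\alpha_j=\frac12$ for $j\in J$, and $\alpha_j=0$ otherwise. Formula (2) leaves these coefficients unchanged. □

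**Proposition 1.** *Suppose that $0<\Delta<\infty$ and that every second-stage LP encountered has a unique optimal solution. Then the GKS algorithm stops within $2|X|\lceil\Delta\rceil$ iterations. The fixed recourse implementation stops within $2|X||\Omega|\lceil\Delta\rceil$ iterations.*

*Proof.* Fix $(x,\omega)$, let $v$ be the current LP value there, and put $\psi=\lfloor v\rfloor+\lceil v\rceil$. This quantity never decreases. It starts at no less than $2f(x,\omega)-2\lceil\Delta\rceil$ and never exceeds $2f(x,\omega)$.

Each round at $(x,\omega)$ increases $\psi$. If $v$ is an integer, this holds because the unique optimum is cut off. Otherwise the round contains a cut from $y_0$. The reduced costs satisfy $\lambda_j\ge\{\lambda_j\}$, and (2) only lowers coefficients, so this cut implies $y_0\ge\lceil v\rceil$ at $x$.

After at most $2\lceil\Delta\rceil$ rounds at $(x,\omega)$ we therefore have $v=f(x,\omega)$. By uniqueness, the LP solution is then integral, and it remains so. Hence all scenarios are integral at $x$ after at most $2\lceil\Delta\rceil$ visits to $x$, or $2|\Omega|\lceil\Delta\rceil$ visits in the fixed recourse implementation. At that time the upper bound is at most the cost of $x$, and the optimality cut is exact at $x$. If the master selects $x$ again, the algorithm stops. □

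## 4 A Family of Instances

The first-stage solutions of our instances come in pairs. At either member of a pair, the first tableau yields a cut that solves the subproblem. At the other member, the same cut moves the optimum away from the row from which its own solving cut would be derived. Only a long sequence of weak cuts is then available.

### 4.1 The construction

Let $n\ge0$, let $\tau\ge2$ be even, let $\theta\in\{0,1\}$, and let $\kappa\ge1$ be an integer. Except in Section 6.2 we use $\theta=\kappa=1$. There is one scenario, $c=0$, and $x=(x_0,\dots,x_n)$ ranges over $X=\{0,1\}^{n+1}$. Two solutions that differ only in $x_0$ form a *pair*. The $n+13$ nonnegative integer second-stage variables are

$$u_{-7},\dots,u_0,\quad z,\quad w_1,\dots,w_n,\quad a_0,\ a_1,\quad q,\quad R.$$

We extend the notation $u_j$ to all integers $j$ by the rule $u_{j+8}=u_j-1$, and abbreviate

$$B_j=2u_j-u_{j-1}-u_{j-2}+1,\qquad h=u_{-6}-u_{-4}+u_{-2}-u_0,\qquad \Phi=z+3\sum_{j=-7}^0u_j,$$

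$$D=\sum_{k=1}^n(1-w_k),\qquad e_0=x_0,\qquad e_1=1-x_0.$$

For $1\le j\le 8$, $1\le k\le n$ and $i\in\{0,1\}$, the rows are

$$
\begin{aligned}
&C_j=B_j+D+\kappa R, && Z_j=z+5R-j-12u_j+4u_{j+2},\\
&w_k-x_k, && w_k+x_k-1,\\
&E_i=3a_i-1+\theta D, && F_i=a_i-h-q+2-2e_i,\\
&G_i=a_i-h+q+1-a_{1-i},\qquad && H_i=R-3a_i+2+3e_i,\\
&Q=q-\Phi+4\tau+4.
\end{aligned}\tag{3}
$$

The functions $B_j$, $C_j$ and $Z_j$ have period 8 in $j$, so we use them for all $j$. The objective is $y_0=V+NR$, where

$$V=\Phi+\sum_kw_k+\Psi,\qquad\Psi=a_0+a_1-h+2q,\qquad N=128\kappa(\tau+1).$$

Every variable has a positive cost. For later use, note that at $u_{-7}=\dots=u_0=0$ we have

$$h=0,\qquad B_j\ge-1,\qquad j+12u_j-4u_{j+2}\le4\quad\text{for all }j.\tag{4}$$

### 4.2 The optimal tableaus

Fix $\bar x\in X$, and put $i=\bar x_0$ and $i'=1-i$. Then $e_i=0$ and $e_{i'}=1$ at $\bar x$. The function $d=\sum_{k=1}^nx'_k$ vanishes on the pair of $\bar x$ and is at least 1 on the rest of $X$. One of the two rows for $w_k$ is $P_k=w_k-1+x'_k$. We put $P=\sum_kP_k=d-D$.

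Let $\rho_j=0$ for $j\le0$, and let $\rho_{j+1}=\lceil(\kappa+\rho_j+\rho_{j-1})/2\rceil$ for $j\ge0$. By induction, $\rho_j\le\kappa j$ for $j\ge0$. The relevant cuts for the pair of $\bar x$ are

$$K_0=a_0-1+\theta d,\qquad K_1=a_1-1+\theta d,\qquad U_j=u_j+\rho_jR+\lceil j/2\rceil d\quad(j\ge1).$$

For $-7\le j\le0$, let $U_j$ be the nonnegativity row $u_j$. Direct addition gives, for $t\ge0$,

$$2U_{t+1}+1=C_{t+1}+U_t+U_{t-1}+P+\varepsilon R+\varepsilon'd,\tag{5}$$

$$3K_i+2=E_i+\theta P+2\theta d.\tag{6}$$

Here $\varepsilon,\varepsilon'\in\{0,1\}$ depend on $t$, and $\varepsilon'=1$ exactly when $t$ is even.

A *standard point* for $\bar x$ with *counter* $t$ has $R=0$, all $w_k=1$, $z=t+2$, and

$$u_{t-5}=\dots=u_t=0,\qquad u_{t+1}=u_{t+2}=-\tfrac12.\tag{7}$$

Its remaining coordinates are of one of the three types in Table 1.

**Table 1:** Standard points and the values of rows at $\bar x$

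| Type | Counter | $a_i$ | $a_{i'}$ | $q$ | $E_i$ | $E_{i'}$ | $F_i$ | $F_{i'}$ | $G_i$ | $G_{i'}$ | $H_i$ | $H_{i'}$ | $Q$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| I | $t=0$ | 1/3 | 1/2 | 0 | 0 | 1/2 | 11/6 | 0 | 1/3 | 2/3 | 1 | 7/2 | $4\tau-1$ |
| II | $0\le t<\tau$ | 1/2 | 1 | 0 | 1/2 | 2 | 2 | 1/2 | 0 | 1 | 1/2 | 2 | $4(\tau-t)-1$ |
| III | $t=\tau$ | 1/3 | 3/2 | 1 | 0 | 7/2 | 5/6 | 0 | 1/3 | 8/3 | 1 | 1/2 | 0 |

**Lemma 2.** *Let $\bar y$ be a standard point for $\bar x$ with counter $t$. Suppose that the relaxation consists of the nonnegativity rows, the rows (3), the cuts $U_1,\dots,U_t$, the cut $K_{i'}$ if $\bar y$ has type II, and any further rows that are positive at $(\bar x,\bar y)$. Then:*

*(a) $\bar y$ is the unique LP optimum at $\bar x$, and it is nondegenerate. Its value is $n+16/3$, $n+4t+6$ or $n+4\tau+25/3$ for types I, II and III, respectively.*

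*(b) For type II, every variable lies in $\Lambda+\mathbb ZU_{t+1}$. For types I and III, every variable lies in $\Lambda+\mathbb ZU_{t+1}+\mathbb ZK_i$, and $y_0\equiv V\equiv K_i$.*

*Proof.* We begin with an identity. The rule $u_{j+8}=u_j-1$ gives

$$\sum_{j=-7}^0u_j=t+2+\sum_{j=t-5}^{t+2}u_j,$$

$$2B_{t+1}+B_{t+3}=3u_{t+1}-u_{t+2}-2u_t-2u_{t-1}+2u_{t-5}+1.$$

Combining these with the definition of $Z_t$, we obtain

$$\Phi=4t+5+Z_t-5R+2B_{t+1}+B_{t+3}+\sum_{j=0}^5m_ju_{t-j},\tag{8}$$

where $(m_0,\dots,m_5)=(17,5,3,3,3,1)$.

*Feasibility.* By (7), the values at $\bar y$ are

$$(C_{t+1},\dots,C_{t+8})=(0,\tfrac12,0,\tfrac12,1,1,1,1),\qquad(Z_{t-5},\dots,Z_{t+2})=(7,6,5,4,1,0,3,2).$$

Also $U_j\ge\frac12$ for $j\le t-6$, and $\Phi=4t+5$ by (8).

The difference $u_{j-1}-u_j$ equals $\frac12$ if $j$ is $t+1$ or $t+3$ modulo 8, and is zero otherwise. The function $h$ is the sum of these differences over the indices in one period that are 0 or 3 modulo 4. Exactly one of $t+1$ and $t+3$ is such an index, so $h=\frac12$. The entries of Table 1 follow.

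Thus $\bar y$ is feasible, and exactly $n+13$ rows are tight. They are

$$U_{t-5},\dots,U_t,\quad C_{t+1},\quad C_{t+3},\quad Z_t,\quad P_1,\dots,P_n,\quad R,$$

together with $E_i,F_{i'},q$ for type I, with $G_i,K_{i'},q$ for type II, and with $E_i,F_{i'},Q$ for type III.

*The classes modulo $\Lambda$.* The variables $R$, $w_k$ and $u_{t-5},\dots,u_t$ lie in $\Lambda$, and $u_{t+1}\equiv U_{t+1}$. Since $u_{t+3}=u_{t-5}-1$, the row $C_{t+3}$ expresses $u_{t+2}$ as an element of $\Lambda+\mathbb ZU_{t+1}$. The row $Z_t$ then does the same for $z$.

We have $B_j=C_j+P-d-\kappa R$, so (8) shows that $\Phi\in\Lambda$. Hence $q\in\Lambda$ for all three types. For type II, the rows $K_{i'}$ and $G_i$ express $a_{i'}$ and $a_i$. For types I and III, the row $F_{i'}$ expresses $a_{i'}$, while $a_i\equiv K_i$ and

$$\Psi=a_i+F_{i'}+3q-2x'_0\equiv K_i.$$

This proves (b). By (5) and (6), it also shows that the $n+13$ tight rows determine the $n+13$ variables. So $\bar y$ is a nondegenerate vertex.

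*Optimality.* At $x=\bar x$, identity (8) reads

$$\Phi=4t+5+Z_t+2C_{t+1}+C_{t+3}+3P+\sum_{j=0}^5m_jU_{t-j}-\Gamma R,\tag{9}$$

where $\Gamma=5+3\kappa+\sum_jm_j\rho_{t-j}\le8\kappa+32\kappa\tau<N/4$. Moreover $\sum_kw_k=n+P$, and

$$\Psi=\begin{cases}1+G_i+2K_{i'}+q&\text{for type II},\\[2pt] \frac13(1+E_i+\theta P)+F_{i'}+3q&\text{for types I and III}.\end{cases}\tag{10}$$

For type III we substitute $q=Q+\Phi-4\tau-4$, so that $\Phi$ enters $V$ four times. In each case, $V$ is a constant plus a combination of the tight rows in which every row other than $R$ has a positive coefficient. The coefficient of $R$ in $y_0$ is at least $N-4\Gamma>0$. Hence $\bar y$ is the unique optimum, and the constant terms give the stated values. □

**Lemma 3.** *In the setting of Lemma 2, the following hold.*

*(a) A round at a point of type II adds $U_{t+1}$ and nothing else.*

*(b) A round at a point of type I or III adds $K_i$, possibly $U_{t+1}$, and possibly other cuts, which we call side cuts. A side cut holds strictly wherever $E_i\ge2$ and all $s_j$ of the generating tableau are nonnegative.*

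*(c) Each $U_j$ with $j\ge1$ is positive at every standard point of every other pair. If $\theta=1$, the same is true of $K_i$ and of the side cuts.*

*Proof.* Part (a) follows from (5) and Lemmas 1 and 2.

For (b), a fractional variable is congruent to $\mu U_{t+1}+\nu K_i$ with $\mu\in\{0,1\}$ and $\nu\in\{0,1,2\}$, not both zero. By (5) and (6), its fractional cut has right-hand side $\beta=\{\mu/2+2\nu/3\}$ and coefficient $\nu/3$ on $E_i$.

The class $(1,0)$ gives $U_{t+1}$ and the class $(0,1)$ gives $K_i$, under both (1) and (2). The first fractional variable is $y_0$, which has class $(0,1)$, so $K_i$ is always added. The GMI cut of class $(0,2)$ is $K_i/2$, which is scaled to $K_i$. The remaining cuts are the following.

| Class $(\mu,\nu)$ | Cut | Coefficient of $E_i$ | $\beta$ |
|---|---|---|---|
| $(0,2)$ | fractional | 2/3 | 1/3 |
| $(1,1)$ | fractional | 1/3 | 1/6 |
| $(1,1)$ | GMI | 2/15 | 1/6 |
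| $(1,2)$ | either | 2/3 | 5/6 |

In each line, twice the coefficient exceeds $\beta$. This proves (b).

For (c), consider a standard point of another pair, so that $d\ge1$. There $u_1,u_2\ge-\frac12$, and $u_j\ge-\lceil j/8\rceil$ for all $j\ge 1$. Hence $U_j\ge u_j+\lceil j/2\rceil>0$. If $\theta=1$, then also $K_i\ge a_i>0$.

Finally, consider a side cut with $\theta=1$. Its $s_j$ are original rows, cuts $U_j$ and variables $x'_k$, all of which are nonnegative at the point. Choose $k\ge1$ with $x'_k=1$, so that $P_k=1$ as well. The cut was generated with an even counter, so $\varepsilon'=1$ in (5). The coefficient of $x'_k$ is therefore $\{\mu/2+2\nu/3\}=\beta$, and (2) does not change it. The coefficient $\{\mu/2+\nu/3\}$ of $P_k$ is positive and stays positive under (2). Thus the left-hand side exceeds $\beta$. □

## 5 A Lower Bound for Shared Cuts

Let $\mathcal I(n,\tau)$ be the instance of Section 4 with $\theta=\kappa=1$ and the two additional rows $a_0-R$ and $a_1-R$. These rows are positive at all standard points. The constraint matrix does not depend on $\tau$, and its entries have absolute value at most 12.

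The lower bound does not depend on how first-stage solutions are selected. We make this precise as follows.

**Definition 2.** A *run* on a one-scenario instance starts from the LP relaxation. At each step it chooses any $x\in X$ with a fractional LP optimum and applies a round there. All cuts are kept. The *LP bound* of the run is the minimum over $x\in X$ of $c^\top x$ plus the current LP value at $x$.

By weak duality, a master problem built from LP optimality cuts has value at most the LP bound.

**Theorem 1.** *The instance $\mathcal I(n,\tau)$ satisfies (A1)–(A5), with $n_1=n+1$ and $\Delta=128(\tau+1)-10/3$.*

*(a) For every $x\in X$, the first Gomory cut from the original relaxation solves the second-stage problem at $x$.*

*(b) In every run, all LP optima are unique and all fractional ones are nondegenerate.*

*(c) A run with fewer than $2^n(\tau+1)$ rounds raises the LP bound by less than $\Delta/32$, whereas the optimal value lies $\Delta$ above the initial bound.*

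*In particular, the GKS algorithm needs more than $2^{n_1}\Delta/256$ iterations, for every starting point and every way of breaking ties.*

*Proof.* Let $y^*$ be the point with $u_{-7}=\dots=u_0=0$, $z=q=0$, and $w_k=a_0=a_1=R=1$. By (4), it is feasible for every $x\in X$.

Suppose that $\bar x_0=i$ and that the cut $K_i$ of the pair of $\bar x$ is present. At $\bar x$ this cut gives $a_i\ge1$. Then $H_i$ gives $R\ge1$, and an additional row gives $a_{i'}\ge1$. Also $w_k\ge1$ for all $k$. Since all costs are positive, $y^*$ is the unique LP optimum at $\bar x$, whatever other valid cuts are present.

By Lemmas 2 and 3, the original optimum at $\bar x$ is the point of type I, and the first cut is $K_i$. This proves (a). It also shows that $f$ is the constant $N+n+2$ on $X$. The initial LP value is $n+16/3$ at every $x$, which gives the value of $\Delta$.

Now consider any run. By Lemma 3(c), cuts generated at standard points of one pair are positive at the standard points of all other pairs. Such cuts do not affect the hypothesis of Lemma 2. By induction on the number of rounds, each pair therefore evolves as follows, independently of the others.

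1. Before the first round in the pair, both members have optima of type I.
2. The first round, at a member with $x_0=i$, adds $K_i$ and solves that member permanently. For the other member the roles of $i$ and $i'$ are exchanged. At its points of types II and III the row $E_i$ has value $2$ or $7/2$, so the side cuts hold strictly there. Its optimum is now of type II, with counter 0 or 1.
3. Each further round in the pair takes place at the second member. By Lemma 3(a), it increases the counter by one, until the counter reaches $\tau$.
4. At counter $\tau$ the optimum has type III. The next round adds $K_{1-i}$ and solves the second member.

This proves (b). Each of the $2^n$ pairs takes at least $\tau+1$ rounds. After fewer than $2^n(\tau+1)$ rounds, some optimum is still a standard point, so the LP bound is at most $n+4\tau+25/3$. It has risen by at most $4\tau+3<\Delta/32$, which proves (c).

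The GKS algorithm performs at most one round per iteration, and $2^n(\tau+1)>2^{n_1}\Delta/256$. □

Thus Proposition 1 is tight up to an absolute constant, even for instances whose subproblems need one cut each.

**Remark 1.** At a point of type II, no stronger cut can be drawn from the corner relaxation [12] in $(x,y)$-space. By (5) and Lemma 2(b), its integer points correspond to the nonnegative integer vectors $s$ for which the sum on the right of (5) is odd. Their convex hull is given by $s\ge0$ and $U_{t+1}\ge0$. So each of the slow rounds already adds the whole corner polyhedron.

**Remark 2.** The loss comes from deriving cuts in a shared tableau, and additional LPs can prevent it. For each visited $(x,\omega)$, keep a second LP that contains only the cuts generated at $x$. Take cuts and integer solutions from this LP, and add the lifted cuts to the shared LP that supplies the optimality cuts.

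If Gomory's algorithm needs $G(x,\omega)$ cuts on the subproblem alone, both LPs have value $f(x,\omega)$ after that many visits. As in Proposition 1, the method stops within $\sum_{x\in X}\max\{1,\max_\omega G(x,\omega)\}$ iterations. On $\mathcal I(n,\tau)$ this number is $2^{n_1}$, for every $\tau$.

## 6 Alternative Implementations

### 6.1 Fixed Recourse Matrix

The fixed recourse implementation shares cuts among scenarios as well. We show that its factor $|\Omega|$ in Proposition 1 is necessary.

**Theorem 2.** *Let $n_1\ge1$, let $|\Omega|\ge2$ be a power of two, and let $\tau\ge2$ be even. There is an instance satisfying (A1)–(A5), with $\Delta=128(\tau+1)-10/3$ and only the right-hand side random, on which:*

*(a) the GKS algorithm with separate cuts for each scenario stops within $2^{n_1}$ iterations;*

*(b) the fixed recourse implementation needs more than $2^{n_1}|\Omega|\Delta/256$ iterations, however the source scenarios are chosen.*

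*In both cases all second-stage LP optima are unique.*

*Proof.* Choose $n$ with $2^{n+1}=2^{n_1}|\Omega|$. In $\mathcal I(n,\tau)$, keep $x_1,\dots,x_{n_1}$ as first-stage variables, and let $\omega=(x_0,x_{n_1+1},\dots,x_n)$ be uniformly distributed. The two members of a pair now lie in different scenarios.

With separate cuts, each scenario follows a run on $\mathcal I(n,\tau)$ that meets at most one member of each pair. The first visit to a first-stage solution therefore solves all its scenarios. This proves (a).

For (b), the cut placed in another scenario is obtained by forming $\sum_j\alpha_js_j$ from the rows of that scenario and rounding the constant term down. Write $d=d_1+d_2$, where $d_1$ involves the first-stage variables and $d_2$ is the distance from the source scenario in $x_{n_1+1},\dots,x_n$.

The coordinate $x_0$ does not occur in (5) or (6). So if $d_2=0$, the cuts are $K_i$ and $U_j$ as before. If $d_2\ge1$, the additions that gave (5) and (6) yield the rows

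$$a_i+d_1+\lfloor(d_2-1)/3\rfloor\qquad\text{and}\qquad u_j+\rho_jR+\lceil j/2\rceil d_1+\gamma_j,$$

where $\gamma_{-1}=\gamma_0=0$ and $\gamma_{j+1}=\lceil(d_2+\gamma_j+\gamma_{j-1})/2\rceil$. By induction, $\gamma_j\ge\lceil j/2\rceil$. As in Lemma 3(c), both rows are positive at all standard points of that scenario.

The pairs therefore evolve as in the proof of Theorem 1. Since $f$ is constant, the master cannot reach the optimal value until every subproblem in $X\times\Omega$ is solved. An iteration advances at most one pair by one round. Hence at least $2^n(\tau+1)>2^{n_1}|\Omega|\Delta/256$ iterations are needed. □

### 6.2 A Bounded Number of Rounds per Iteration

The *$\ell$-round algorithm* is the GKS algorithm modified to apply between 1 and $\ell$ rounds to each fractional scenario before the optimality cut is formed. The number may be chosen adaptively. We compare it with the version that continues until the subproblems at the current first-stage solution are solved. Both versions share all cuts among first-stage solutions.

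**Theorem 3.** *Let $\ell\ge1$ and $n\ge0$, and let $\tau\ge\ell+2$ be even. There is a one-scenario instance satisfying (A1)–(A5), with $n_1=n+1$, with $n+\ell+13$ second-stage variables, and with data of absolute value $O(n_1\tau)$, such that for every starting point and every way of breaking ties:*

*(a) if subproblems are solved to optimality by rounds of cuts, the algorithm stops after at most two iterations and $\ell+1$ rounds in total;*

*(b) the $\ell$-round algorithm needs at least $2^n(\tau-\ell)/\ell$ iterations.*

*Proof.* Take the instance of Section 4 with $\theta=0$ and $\kappa=n+3$. The cuts $K_0$ and $K_1$ now do not depend on $x$. Add nonnegative integer variables $b_1,\dots,b_\ell$ of cost 3 each, write $b_0=R$, and add the rows

$$w_k-2R\quad(1\le k\le n),\qquad L_\ell=b_\ell-3b_{\ell-1}+2,$$

$$L_m=2b_m-4b_{m-1}+3,\qquad a_0-b_m+2b_{m+1},\qquad a_1-b_m+2b_{m+1}\qquad(1\le m<\ell).$$

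Put $\sigma_m=b_m-2b_{m-1}+1$ for $1\le m<\ell$, so that $2\sigma_m+1=L_m$. Extend the standard points by $b=0$. The displayed rows and all $\sigma_m$ are positive there, while the nonnegativity rows of $b$ are tight with positive integer costs. Lemmas 2 and 3 thus remain valid.

*Rounds at the starting point.* Let $\bar x$ be the starting point and $i=\bar x_0$. The first round adds $K_i$, and possibly $U_1$ and side cuts. For $1\le m\le\ell$, let $y^m$ have

$$u_{-7}=\dots=u_0=0,\qquad z=q=0,\qquad w_k=2,\qquad R=a_i=1.$$

For $m<\ell$, complete it by $a_{i'}=\frac12$ and $b=(1,\dots,1,\frac12,0,\dots,0)$, with $\frac12$ in position $m$. For $m=\ell$, complete it by $a_{i'}=\frac13$ and $b=(1,\dots,1)$.

We claim that after $m$ rounds at $\bar x$, the cuts are those of the first round and $\sigma_1,\dots,\sigma_{m-1}$, and that $y^m$ is the unique optimum. Assume the statement about the cuts.

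The rows $K_i$ and $H_i$ give $a_i\ge1$ and $R\ge1$. Hence $w_k\ge2$, and the cuts $\sigma_j$ give $b_j\ge1$ for $j<m$. If $m<\ell$, then $L_m$ gives $b_m\ge\frac12$, and so $a_{i'}+2b_{m+1}\ge\frac12$. If $m=\ell$, then $L_\ell$ gives $b_\ell\ge1$, and $E_{i'}$ gives $a_{i'}\ge\frac13$. The objective is a positive combination of these bounded quantities and the variables that vanish at $y^m$. Only $y^m$ attains all the bounds.

At $y^m$, (4) gives $h=0$, $C_j\ge2$ and $Z_j\ge1$. Also $U_1\ge\rho_1-1\ge1$, and the side cuts hold strictly because $E_i=2$. Substitution in the remaining rows shows that $y^m$ is feasible. The tight rows are exactly those used in the previous paragraph and the nonnegativity rows of the vanishing variables. There is one for each variable, so $y^m$ is nondegenerate.

For $m<\ell$, we have $b_m\equiv a_{i'}\equiv\sigma_m$, and the other structural variables lie in $\Lambda$. By Lemma 1, the next round adds only $\sigma_m$. This proves the claim. For $m=\ell$, we have $y_0\equiv K_{i'}$ and $3K_{i'}+2=E_{i'}$, so round $\ell+1$ adds $K_{i'}$.

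*Proof of (a).* After $\ell+1$ rounds, the cuts $K_0$, $K_1$ and all $\sigma_m$ are present. The bounds above show that, for every $x$, the unique LP optimum is the integer point obtained from $y^\ell$ by setting $a_{i'}=1$.

All rows that involve $x_1,\dots,x_n$ are slack at this point, so their dual multipliers vanish. An optimality cut is therefore exact on the whole half of $X$ with the current value of $x_0$. Two iterations suffice.

*Proof of (b).* The first iteration ends at some $y^m$, whose value exceeds $N+2n$. Again all rows that involve $x_1,\dots,x_n$ are slack. The first optimality cut thus exceeds $N+2n$ at every $x$ with $x_0=i$.

Let $X'$ consist of the $2^n$ solutions with $x_0=1-i$. By Lemmas 2 and 3, the optimum at each $x\in X'$ now has type II, with some counter $t_x\le1$. While all counters are below $\tau$, the LP value at $x\in X'$ is $n+4t_x+6<N+2n$, and a round at $x$ increases $t_x$ by one and leaves the other counters unchanged. During this time the master selects only solutions in $X'$, and the algorithm cannot stop.

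Consider the first iteration whose selected solution $x$ has $t_x\ge\tau-\ell$. At its start, all counters are still below $\tau$. Since $t_x\ge2$, the solution $x$ has been visited before. The optimality cut from its last visit makes the master objective at $x$ equal to $n+4t_x+6$.

At any other $\tilde x\in X'$, the master objective is at most $n+4t_{\tilde x}+6$. Since $x$ is optimal for the master, every counter is at least $\tau-\ell$. An iteration increases the sum of the counters by at most $\ell$, which proves (b). □

With $\tau=2\ell+2$, the data have absolute value $O(n_1\ell)$ and the $\ell$-round algorithm needs at least $2^{n_1-1}$ iterations. This separation therefore does not rely on large coefficients.

## 7 Finite Convergence

In $\mathcal I(n,\tau)$, the row $Q$ eventually ends the sequence of weak cuts. We now remove it. In this section, LPs are solved for the lexicographically smallest $(y_0,y_1,\dots)$, as prescribed in [9].

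**Theorem 4.** *There is an instance satisfying (A1)–(A5), with one first-stage variable, one scenario and 14 second-stage variables without upper bounds, that has the following properties. Each of its two second-stage problems is solved by its first Gomory cut. Its optimal value is 1, but the LP bound remains 0 in every run. In particular, the GKS algorithm does not terminate.*

*Proof.* Delete $Q$ from $\mathcal I(0,\tau)$. Add a variable $y_1$ with the equation $y_1=V$, and replace the objective by $y_0=R$. The resulting instance does not depend on $\tau$. Allow points of type II with any counter $t\ge0$.

Standard points have $y_0=0$, which is the least possible value. By (9) and (10), on the face $R=0$ the function $V$ is a constant plus a positive combination of the other tight rows. So, under the hypothesis of Lemma 2, a point of type I or II is the lexicographic minimum, with no restriction on $t$. The variable $y_1$ is positive and hence basic, and the nonbasic variables are unchanged.

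At a point of type I, the first fractional variable is $y_1\equiv K_i$. Thus Lemma 3(a) and (b) continue to hold. Once $K_i$ is present, $y^*$ is the componentwise least feasible point at $x_0=i$, and hence the lexicographic minimum. So the first cut solves either subproblem, with value 1.

In any run, the first round solves one subproblem and moves the other to a point of type II. Every later round only increases the counter of that point, and its LP value stays 0. □

**Remark 3.** The convergence proof in [9, Section 5] observes that the extreme points of the integer hulls obey a uniform bound $M$, and it adopts this bound as a normalization. Theorem 4 does not affect that proof when the rows $y_j\le M$ are part of the linear programs. It shows that such rows cannot in general be omitted, even if Gomory's algorithm needs no bounds on any individual subproblem.

## 8 Conclusions

With unique second-stage LP optima, decomposition with parametric Gomory cuts has worst-case iteration count of order $2^{n_1}\Delta$. The fixed recourse implementation has order $2^{n_1}|\Omega|\Delta$. Neither bound improves when each subproblem can be solved by a single cut. The two economies of the method, reusing cuts and leaving subproblems unfinished, can each cost a factor exponential in the encoding length.

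Our lower bounds concern methods that take cuts from optimal tableaus at binary first-stage solutions and keep them. They do not cover second-stage branching, preprocessing, cut deletion, or disjunctive cuts from a cut generating LP. Indeed, simple rounding arguments outside the tableau solve our instances quickly. Whether shared disjunctive cuts [17] admit a similar construction with binary second-stage variables remains open.
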